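# The Computational Role of Repeated Labels in Offline Preference-based RL

Claude

*Autonomous unpublished manuscript*

## Abstract

Statistical theory for offline RLHF shows that, under realizability and coverage, an approximate minimizer of a preference loss such as that of DPO or IPO is close to the target policy. We ask whether such a policy can be found efficiently. We study autoregressive log-linear models, for which supervised fine-tuning is a convex problem. Assuming that noisy XOR equations are pseudorandom, we show that with one label per pair, no polynomial-time method improves appreciably on the reference policy in the worst case. This holds even though every density ratio, the reward range and the curvature of the loss are controlled by dimension-free constants. We then determine how much repeated labeling removes the obstruction. If $\beta$ is the strength of KL regularization, about $\beta^{-2}$ labels on each pair reduce the problem to one pass of weighted supervised fine-tuning. With $\beta^{-2+\gamma}$ labels per prompt, for any $\gamma>0$, it remains intractable, however many responses are sampled and however adaptively the comparisons are chosen.

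## 1 Introduction

Offline methods for Reinforcement Learning from Human Feedback (RLHF), including DPO (Rafailov et al., 2023) and IPO (Azar et al., 2024), fit a language model to a fixed collection of labeled response pairs. Agarwal, Dann and Marinov (2025) treat these methods uniformly as loss minimization. They bound the KL divergence from a target policy to any approximate minimizer, in terms of the curvature of the loss, the coverage of the data and the range of the log-likelihood ratios. They propose better-curved losses and experimental design as routes to more reliable training. Later work sharpens the rate (Yun et al., 2025) and develops such designs (Kim et al., 2026; Han et al., 2026).

The guarantees for general policy classes begin once an approximate minimizer is in hand. However, a language model normalizes its probabilities at every token, and so its preference losses are non-convex even when the logits are linear in the parameters. This leaves two questions. When curvature, coverage and range are all favorable, does some choice of loss give an efficient algorithm? If not, what must change?

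We answer the first question negatively, and find a sharp answer to the second in the number of labels spent on each prompt. Table 1 summarizes the picture.

| Allocation of labels | Polynomially many labels suffice | Polynomial time suffices |
|---|---|---|
| One per pair, constant $\beta$ | Yes | No (Theorem 3.5) |
| At most $\beta^{-2+\gamma}$ per prompt, chosen adaptively | Yes | No (Theorem 3.6) |
| About $\beta^{-2}$ on one pair per prompt | Yes | Yes (Theorem 3.7) |

*Table 1: Learning a realizable autoregressive log-linear policy when all density ratios are bounded by a constant. Polynomials are in the model size and $1/\beta$. The negative entries use Assumption 3.4.*

Our contributions are as follows.

1. We prove that offline RLHF with one label per pair is computationally hard in the regime where its statistical theory is strongest. The result holds for every smooth preference link and every algorithm, including algorithms whose output lies outside the policy class.
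2. We show that the number of labels per prompt needed for polynomial time is $\beta^{-2}$, with a sharp exponent. The matching algorithm minimizes a convex loss with nonnegative weights, and the lower bound allows adaptive experimental design.
3. We develop the construction behind both lower bounds. It is a log-linear model whose individual tokens are informative about a hidden vector, but whose log-likelihood ratio on a finished response contains only high-degree information about that vector. Its likelihood ratios stay bounded on every response.

## 2 Problem Setup

**Preference-based learning.** Prompts $x$ are drawn from a distribution $D_x$. A response $y\in\mathcal A^H$ is a string of $H$ tokens. A known reference policy $\pi_{\rm ref}$ generates the responses and also serves as the base policy. For a policy $\pi$, write
$$R_\pi(x,y)=\log\frac{\pi(y|x)}{\pi_{\rm ref}(y|x)},\qquad \Delta_\pi(x,y,y')=R_\pi(x,y)-R_\pi(x,y').$$
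A label $\omega\in\{-1,1\}$ on $(x,y,y')$ equals $1$ when $y$ is preferred. Labels are conditionally independent given the responses being compared.

**Choice of policy class.** We consider autoregressive log-linear policies
$$\pi_\theta(y|x)=\prod_{h=1}^H\frac{\exp\langle\theta,\phi(x,y_{<h},y_h)\rangle}{\sum_{a\in\mathcal A}\exp\langle\theta,\phi(x,y_{<h},a)\rangle},\qquad \theta\in\mathbb R^d,\quad \|\theta\|_2\le B.$$
The feature map $\phi$ is known and efficiently computable, with $\|\phi\|_2\le1$. This models fine-tuning the last layer of a network. Both $\pi_{\rm ref}$ and the members of the class $\Pi$ have this form. For every $(x,y)$, the function $\theta\mapsto-\log\pi_\theta(y|x)$ is convex and $2H$-Lipschitz.

**Choice of data collection.** We use two protocols.

- In the *standard protocol*, each sample consists of a fresh prompt, two independent responses from $\pi_{\rm ref}(\cdot|x)$ and one label.
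- In a *design with budget $m$*, the learner can draw prompts, draw any number of responses to them from $\pi_{\rm ref}$, and request a label on any two responses drawn for the same prompt. It may interleave these actions adaptively and repeat requests. It obtains at most $m$ labels for each drawn prompt.

**Existing offline RLHF methods.** Direct methods minimize an empirical average of $\ell(\omega\Delta_\pi)$ over $\Pi$. DPO uses $\ell(v)=\log(1+e^{-\beta v})$, and IPO uses $\ell(v)=(\beta v-1)^2$. We allow arbitrary learners. A learner *runs in time $t$* if it takes at most $t$ steps and outputs a circuit of size at most $t$ that samples a next token, given any prompt and prefix. This circuit defines the learned policy $\widehat\pi$.

## 3 Analysis Framework and Main Results

### 3.1 Analysis Framework

**Performance criterion.** Following Agarwal et al. (2025), we measure the distance from a target policy $\pi^\star$ by
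$$\mathrm{KL}(\pi^\star\|\widehat\pi)=\mathbb E_{x\sim D_x}\,\mathrm{KL}\big(\pi^\star(\cdot|x)\,\|\,\widehat\pi(\cdot|x)\big).$$

**Modeling assumptions.** The first assumption is a two-sided coverage condition on the whole class.

**Assumption 3.1 (Bounded log-ratios).** For some $\mathfrak R\ge1$, we have $|R_\pi(x,y)|\le\mathfrak R$ for all $\pi\in\Pi$ and all $x,y$. Moreover, $\beta\mathfrak R\le1/2$.

This is the log-ratio form of boundedness from Section 2 of Agarwal et al. (2025). It implies their coverage condition with $C=e^{\mathfrak R}$, and it gives both losses above curvature of order $\beta^2$. We do not bound $\log\pi$ itself, which would limit the number of responses to $e^{O(\mathfrak R)}$.

A *link* is an odd, infinitely differentiable function $f:[-1,1]\to[-1,1]$ with $c_f:=\min f'>0$.

**Assumption 3.2 (Realizability).** For a known link $f$ and some $\pi^\star\in\Pi$,
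$$\mathbb E[\omega\,|\,x,y,y']=f\big(\beta\Delta_{\pi^\star}(x,y,y')\big).$$

Thus $\pi^\star$ is the KL-regularized optimal policy for the reward $\beta R_{\pi^\star}$. The *logistic link* $f(v)=\tanh(v/2)$ is the Bradley–Terry model, under which DPO is well specified. The *linear link* $f(v)=v$ plays the same role for IPO.

**Statistical tractability.** Under these assumptions, single labels are statistically sufficient. The next statement is a version of the bounds of Agarwal et al. (2025) and Yun et al. (2025). Appendix A gives a short proof.

**Proposition 3.3.** Let $e(\pi)=\mathbb E[(f(\beta\Delta_\pi)-f(\beta\Delta_{\pi^\star}))^2]$ in the standard protocol. Under Assumptions 3.1 and 3.2, every $\pi\in\Pi$ satisfies
$$\mathrm{KL}(\pi^\star\|\pi)\le\frac{e^{5\mathfrak R}}{4c_f^2\beta^2}\,e(\pi).$$

For finite $\Pi$, least squares on $n$ samples has $\mathbb E\,e(\widehat\pi)=O(\log(2|\Pi|)/n)$, by the standard bound for well-specified regression.

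**Computational assumption.** Fix a secret $\sigma\in\{\pm1\}^N$. A *noisy $r$-XOR sample* is a uniform tuple $u\in[N]^r$ together with the bit $\prod_i\sigma_{u_i}$, flipped independently with probability $1/4$. In a *null sample*, the bit is an independent fair coin.

**Assumption 3.4 (Noisy XOR).** For every $c\ge1$ there is an odd $r\ge3$ with the following property. Polynomial-size circuits have advantage $o(1)$ in distinguishing $N^c$ noisy $r$-XOR samples, with a common uniform secret, from $N^c$ null samples.

Assumptions of this form, also called sparse LPN, go back to Feige (2002) and Alekhnovich (2003). They are used in cryptography (Applebaum et al., 2010) and in learning theory (Daniely, 2016). Known polynomial-time attacks need about $N^{r/2}$ samples, and matching lower bounds hold for statistical algorithms (Feldman et al., 2015).

### 3.2 Main Results

Our lower bounds use problems with favorable statistical parameters. A *benign family* is a sequence of problems with $d\to\infty$ in which
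$$|\mathcal A|=O(1),\quad \mathfrak R=O(1),\quad H=O(\log^2d),\quad B=O(\sqrt d),\quad \log|\Pi|\le\sqrt d.$$
The target $\pi^\star$ is drawn at random from $\Pi$. By Proposition 3.3, $O(\sqrt d/(\beta^2\epsilon))$ single labels suffice for expected error $\epsilon$ on such a family. We say that a learner *$\gamma$-fails* on it if, for all large $d$,
$$\mathbb E\,\mathrm{KL}(\pi^\star\|\widehat\pi)\ \ge\ \max\Big\{1,\ (1-\gamma)\max_{\pi\in\Pi}\mathrm{KL}(\pi\|\pi_{\rm ref})\Big\}.$$
Such a learner removes at most a $\gamma$ fraction of the error of the reference policy.

**Theorem 3.5 (One label per pair).** Suppose Assumption 3.4 holds. Fix a link $f$, an exponent $c\ge1$ and $\gamma\in(0,1)$. For every sufficiently small constant $\beta>0$, there is a benign family satisfying Assumptions 3.1 and 3.2 on which every learner that runs in time $d^c$ in the standard protocol $\gamma$-fails.

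In particular, no learner has running time $F(\mathfrak R,\beta,\epsilon,|\mathcal A|)\cdot\mathrm{poly}(d,H,B)$, for any function $F$. The next two theorems identify how many labels per prompt are needed.

**Theorem 3.6 (Below the threshold).** Suppose Assumption 3.4 holds. Fix a link $f$, an exponent $c\ge1$ and $\gamma\in(0,1)$. There is a benign family such that, for any $0<\beta=\beta(d)\le d^{-\gamma}$, the following holds. Assumptions 3.1 and 3.2 are satisfied for large $d$, and every learner that runs in time $d^c$ using a design with budget $m\le\beta^{-2+\gamma}$ $\gamma$-fails.

For the upper bound, draw $n$ independent triples $(x,y,y')$ as in the standard protocol. Label each triple a $\mathrm{Poisson}(m)$ number of times, which exceeds $2m$ with probability at most $e^{-m/3}$. Let $K$ and $J$ count the wins and losses of $y$, and let $\nu=1/\beta$. Define
$$W=\Big(1+\frac{\nu}{m}\Big)^{K}\Big(1-\frac{\nu}{m}\Big)^{J}\qquad\text{for the linear link,}$$
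$$W=\mathbf 1\{K>\nu\}\,\frac{\Gamma(K+1)}{\Gamma(K+1-\nu)}\cdot\frac{\Gamma(J+1)}{\Gamma(J+1+\nu)}\qquad\text{for the logistic link.}$$
Run one pass of projected stochastic gradient descent on the losses $-W\log\pi_\theta(y|x)$ over $\|\theta\|_2\le B$. Start at $0$, use step size $B/(4He^{2\mathfrak R}\sqrt n)$, and return the average iterate.

**Theorem 3.7 (At the threshold).** Suppose Assumptions 3.1 and 3.2 hold with the linear or the logistic link, and let $m\ge1024\,\beta^{-2}$. Then $W\ge0$, and the returned policy satisfies
$$\mathbb E\,\mathrm{KL}(\pi^\star\|\widehat\pi)\le 4HBe^{2\mathfrak R}\big(n^{-1/2}+e^{-m/16}\big).$$

Hence $m=O(\beta^{-2}+\log(HBe^{\mathfrak R}/\epsilon))$ labels per prompt give error $\epsilon$ in time polynomial in $d,|\mathcal A|,H,B,e^{\mathfrak R},1/\beta$ and $1/\epsilon$. The total number of labels scales as $\beta^{-2}$, as it does for the inefficient estimator above.

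**Remark 3.8 (Choice of loss function).** The excess IPO loss equals $e(\pi)$ under the linear link. The excess DPO loss is at least $e(\pi)/2$ under the logistic link, by Pinsker's inequality. Proposition 3.3 and Theorem 3.5 therefore show that minimizing either population loss over $\Pi$ is hard even to a small constant accuracy. Since the theorem covers all learners, changing the loss, its normalizing policy or its regularizer cannot yield an efficient method.

**Remark 3.9 (Effect of experimental design).** Theorem 3.6 places no limit on the number of sampled responses beyond the running time. It covers designs that select comparisons jointly across prompts, as in Han et al. (2026), and pipelines that first fit a reward model. It also covers online methods that sample from iterates in $\Pi$, since rejection sampling from $\pi_{\rm ref}$ reproduces such samples at constant expected cost.

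**Remark 3.10 (Connections with prior results).** The closest computational study is by Foster et al. (2025). They give efficient algorithms for policies that are log-linear in the whole response, and for autoregressive log-linear policies when the learner can reset to chosen prefixes. Resets can reach prefixes that $\pi_{\rm ref}$ almost never generates, so they fall outside our protocols. Their hardness result concerns proper exploration.

Other lower bounds draw their difficulty from exploration (Kane et al., 2022; Golowich et al., 2024), misspecification (Rohatgi et al., 2025) or unobserved tokens (Joshi et al., 2025). Our instances have none of these features.

Several ingredients are borrowed. Encoding random constraints as examples follows Daniely (2016) and Daniely and Vardi (2021). The principle that heavy noise leaves only low-order moments visible is familiar from multi-reference alignment (Bandeira et al., 2020). The algorithm of Theorem 3.7 is reward-weighted regression (Peters and Schaal, 2007), with weights estimated from votes. Awasthi et al. (2017) use repeated labels to obtain efficient learners in crowdsourced classification.

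## 4 Analysis

The convex algorithm needs access to $\exp(R_{\pi^\star})$, while a small number of labels essentially measures only low-degree polynomials in $R_{\pi^\star}$. The lower bounds separate these two kinds of access in three steps. We first build a log-linear policy whose log-ratio is a prescribed function of a few secret bits. We then choose this function so that the labels depend on those bits only through long parities. Finally, we simulate the labels from noisy XOR samples.

### 4.1 Prescribing the log-ratio

Let $\mathcal Z=\{\pm1\}^k$. Write $o$ for the all-ones vector, $az$ for the coordinatewise product, and $\chi_S(z)=\prod_{i\in S}z_i$. Let $A_w(z)$ count the coordinates where $w$ and $z$ agree. Set
$$M=k+5,\qquad T=10Mk^2,\qquad \lambda_w(z)=M\,A_w(z)^2\in[0,T/10].$$
Each $\lambda_w$ is a quadratic polynomial in $z$. A *profile* is a function $\Psi:\mathcal Z\to\mathbb R$ with $\Psi(o)=1$ and $|\Psi(z)|\le1/10$ for $z\ne o$. A profile can have any degree.

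**Lemma 4.1.** For every profile $\Psi$, there is a finite automaton over the alphabet $\mathcal Z$, with absorbing final states labeled by elements of $\mathcal Z$, and there are real numbers $\zeta_w(q)$, with the following property.

Let $P_z$ be the process that emits token $w$ with probability proportional to $\exp(\lambda_w(z)+\zeta_w(q))$ in a non-final state $q$, and emits uniform tokens in a final state. Let $\bar P=2^{-k}\sum_zP_z$. Then:

(a) For every string $h$ and every $z$, we have $|\log(P_z(h)/\bar P(h))|\le2T$ and $P_z(h)\le2^k\bar P(h)$.

(b) If $h$ leads to the final state labeled $a$, then
$$\log\frac{P_z(h)}{\bar P(h)}=T\Psi(az)-\log\Big(2^{-k}\sum_{z'}e^{T\Psi(z')}\Big).$$

(c) Under every $P_z$, the state after $L$ tokens is non-final with probability at most $(1-13^{-T})^{\lfloor(L-1)/T\rfloor}$.

(d) The next-token distribution of $\bar P$ depends only on the current state.

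*Proof.* **The automaton.** Besides a start state, the states are tuples $q=(a;b_1,\dots,b_T)$. Here $a\in\mathcal Z$ is the current guess of $z$, and the $b_i\in\mathcal Z\cup\{*\}$ are memory cells. The state is final, with label $a$, if every $b_i$ equals $a$.

From the start state, token $w$ leads to $(w;*,\dots,*)$. From any other non-final state, take the first $i$ with $b_i\ne a$. Token $w$ overwrites $b_i$ with $a$ and then changes the guess to $w$.

Define
$$\varphi_a(z)=\Psi(az)-\frac{\lambda_a(z)}T,\qquad \varphi_*=0,\qquad V_q=\lambda_a+\sum_{i=1}^T\varphi_{b_i},\qquad V_{\rm start}=0.$$
In the final state labeled $a$, the quadratic terms cancel and $V_q(z)=T\Psi(az)$. We will choose $\zeta$ so that, whenever token $w$ takes $q$ to $q'$,
$$P_z(w\,|\,q)=c(q,w)\exp\big(V_{q'}(z)-V_q(z)\big),\tag{1}$$
with $c(q,w)$ independent of $z$. This is immediate in final states. It holds in the start state with $\zeta=0$, because $\sum_we^{\lambda_w(z)}$ does not depend on $z$.

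**The biases.** Fix any other state, with guess $a$ and overwritten cell $b\neq a$. Put
$$g(z)=(\varphi_b-\varphi_a)(z)-(\varphi_b-\varphi_a)(a),$$
$$\kappa_w(z)=\exp\big((\lambda_w-\lambda_a)(z)-(\lambda_w-\lambda_a)(w)\big).$$
Then $g(a)=0$. For $z\ne a$, the value $g(z)$ is the sum of three contributions:

- $1-\Psi(az)\in[0.9,1.1]$;
- $\Psi(bz)-\Psi(ba)\in[-0.2,1.1]$, which is absent if $b=*$;
- at most two differences of terms $\lambda/T$, each in $[-0.1,0.1]$.

Hence $g(z)\in[0.5,2.4]$ for $z\ne a$.

Clearly $\kappa_a\equiv1$ and $\kappa_w(w)=1$. We claim that
$$0<\kappa_w(z)\le e^{-M}\qquad\text{whenever }w\ne a\text{ and }z\ne w.\tag{2}$$
Suppose $a$ and $w$ differ in $D\ge1$ coordinates. Let $z$ agree with $w$ on $i$ of these, and on $j$ of the other $k-D$. Then
$$A_w(z)^2-A_a(z)^2=(2i-D)(2j+D).$$
This integer is uniquely maximized at $i=D$ and $j=k-D$, that is, at $z=w$. This proves (2).

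We now find positive numbers $\alpha_w$ such that
$$\sum_w\alpha_w\kappa_w(z)=e^{g(z)}\qquad\text{for all }z.\tag{3}$$
Setting $\alpha_a=1-\sum_{w\ne a}\alpha_w\kappa_w(a)$ satisfies the equation at $z=a$. The remaining equations become
$$\sum_{w\ne a}\alpha_w\big(\kappa_w(z)-\kappa_w(a)\big)=e^{g(z)}-1\in[0.6,10.1],\qquad z\ne a.$$
By (2), the matrix of this system is $I+E$ with $\|E\|_{\infty\to\infty}\le2^ke^{-M}\le1/100$. It is therefore invertible, and the solution is within $10.1/99<0.11$ of the right-hand side in every coordinate. Thus $0<\alpha_w<10.3$ for $w\ne a$, and $\alpha_a>0.89$.

By (3), $P_z(w|q)=\alpha_w\kappa_w(z)e^{-g(z)}$ is a probability distribution over $w$. It has the required softmax form, with $\zeta_w(q)=\log\alpha_w-(\lambda_w-\lambda_a)(w)$. It satisfies (1), since $V_{q'}-V_q=\lambda_w-\lambda_a+\varphi_a-\varphi_b$.

**The four properties.** If $h$ leads to $q$, then (1) telescopes to give
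$$\frac{P_z(h)}{\bar P(h)}=\frac{e^{V_q(z)}}{2^{-k}\sum_{z'}e^{V_q(z')}}.$$
This proves (b). Since $\max V_q-\min V_q\le T/10+1.2\,T$, it also proves (a). It further shows that the posterior of a uniform $z$ given $h$ depends only on $q$, which proves (d).

Finally, in a non-final state with guess $a$, token $a$ has probability $\alpha_ae^{-g(z)}\ge1/13$. At most $T$ consecutive such tokens lead to a final state. This proves (c). ∎

**The policies.** Let $N$ be a power of two. For a secret $\sigma\in\{\pm1\}^N$ and a tuple $u\in[N]^k$, write $\sigma_u=(\sigma_{u_1},\dots,\sigma_{u_k})$. Given $u$, the policy $\pi_\sigma$ emits $\lceil\log^2N\rceil$ tokens from $P_{\sigma_u}$, and $\pi_{\rm ref}$ emits the same number from $\bar P$.

The tuple $u$ is uniform in both constructions. For Theorem 3.6, it is the prompt. For Theorem 3.5, there is a single prompt, and $u$ is encoded by $\log_2N$ initial tokens of the response, which every policy draws uniformly. We take $\Pi=\{\pi_\sigma\}$ and $\pi^\star=\pi_\sigma$ for uniform $\sigma$.

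Every logit of $\pi_\sigma$ is a quadratic polynomial in $\sigma$ with $O(1)$ bounded coefficients, determined by the prompt, prefix and token. We use these coefficients as features, so that $\pi_\sigma$ has parameter $(1,\sigma)\otimes(1,\sigma)$. One more coordinate holds the logits of $\pi_{\rm ref}$, which are bounded by (d).

After rescaling, $d=(N+1)^2+1$ and $B=O(N)$. By (a), we can take $\mathfrak R=2T$. For constant $k$, the family is therefore benign, and
$$\mathrm{KL}(\pi_\sigma\|\pi_{\rm ref})\le k\log2.\tag{4}$$

We call a response *finished with answer $a$* if it reaches the final state labeled $a$. By (c), a reference response is unfinished with probability $N^{-\omega(1)}$. Under $\pi_{\rm ref}$, the automaton's tokens are independent of $u$ and $\sigma$.

### 4.2 From simulation to hardness

Fix $c$ and $\gamma$. Take $r$ from Assumption 3.4 for the exponent $3c+3$, and let $r_0=r^2$. A set is *large* if it has at least $r_0$ elements. The constant $k\ge21r_0$ will be sufficiently large in terms of $c,\gamma$ and $r$. Asymptotic notation refers to $N\to\infty$ with these constants fixed, and we use $d^c\le N^{3c}$.

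Our reductions use $O(1)$ real numbers for each $N$. We hardwire them to polynomially many bits and omit the resulting exponentially small errors.

**Lemma 4.2.** Let $\eta=4^{-k}$ and $j\le2k$, and let $S\subseteq[j]$ be large. From $2kN^2$ noisy $r$-XOR samples, one can efficiently produce a *parity sample for $S$*, except with exponentially small probability. This is a uniform $u\in[N]^j$ and a bit $\xi$ with
$$\mathbb E[\xi\,|\,u,\sigma]=\eta\,\chi_S(\sigma_u).$$
From null samples, the same procedure produces a fair coin $\xi$ independent of $u$.

*Proof.* A sample whose last two indices coincide is a noisy $(r-2)$-XOR sample. One appears among $N^2$ samples, except with probability at most $e^{-N}$.

Since $r$ and $r-2$ are coprime and $|S|\ge r^2$, we can partition $S$ into blocks of sizes $r$ and $r-2$. Fill each block with the indices of a fresh sample, fill the other positions uniformly, and multiply the sample bits. With $t\le2k$ blocks, the product has conditional mean $2^{-t}\chi_S(\sigma_u)$. An additional independent flip reduces this factor to $\eta$. With null samples, the product is a fair coin. ∎

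**Lemma 4.3.** Suppose a learner runs in time $d^c$. Suppose also that, for every $\sigma$, its view can be simulated to total variation error $o(1)$ by a polynomial-size circuit that uses at most $N^{3c}$ parity samples and does not know $\sigma$. Then the learner $\gamma$-fails.

*Proof.* Draw a fresh uniform $u$ and let $z=\sigma_u$. Run $\widehat\pi$ from $u$, and let $\widehat a$ be its answer, with $\widehat a=o$ if the response is unfinished.

Fix a large $S\subseteq[k]$ and consider the following test. Simulate the learner, draw a fresh parity sample $(u,\xi)$ for $S$, and output $\xi\chi_S(\widehat a)$. The test uses at most $N^{3c+3}$ XOR samples. Its mean is $\eta\,\mathbb E\chi_S(\widehat az)+o(1)$ on noisy XOR samples, and $o(1)$ on null samples. Assumption 3.4 thus gives $\mathbb E\chi_S(\widehat az)=o(1)$.

At most $(k+1)^{r_0-1}$ subsets of $[k]$ are not large. So for large $N$,
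$$\widehat p:=\Pr(\widehat a=z)=2^{-k}\sum_{S\subseteq[k]}\mathbb E\chi_S(\widehat az)\le2^{-k}(k+1)^{r_0}.$$

Let $p$ be the corresponding probability for $\pi^\star$. The vector $z$ is within $k^2/N$ of uniform in total variation. For uniform $z$, Lemma 4.1(b) shows that the posterior probability of $z=a$, given a response finished with answer $a$, is at least $1/(1+2^ke^{-0.9T})$. Together with Lemma 4.1(c), this gives $p\ge1-1/k$ for large $N$.

The chain rule, data processing and convexity of KL now give
$$\mathbb E\,\mathrm{KL}(\pi^\star\|\widehat\pi)\ge p\log\frac1{\widehat p}-\log2\ge\Big(1-\frac1k\Big)\big(k\log2-r_0\log(k+1)\big)-\log2.$$
For large $k$, this exceeds both $1$ and $(1-\gamma)k\log2$. We conclude by (4). ∎

### 4.3 One label per pair

Here the two responses carry independent tuples. We choose a profile with three values so that all low-degree terms in the label distribution cancel exactly.

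*Proof of Theorem 3.5.* **The profile.** Choose $21$ disjoint blocks of $r_0$ coordinates. Let $Q_j$ be the set of $z$ that equal $+1$ outside block $j$, and write $\chi=\chi_{[k]}$. Define
$$I_0=\mathbf 1_{\{o\}},\qquad I_1=\frac{1-\chi}2+\sum_{j=1}^{21}\chi\,\mathbf 1_{Q_j}-21\,I_0,\qquad I_2=1-I_0-I_1.$$
The function $I_1$ vanishes at $o$. It equals $(1+\chi)/2$ on the disjoint sets $Q_j\setminus\{o\}$, and $(1-\chi)/2$ elsewhere. So $I_0,I_1,I_2$ are the indicators of a partition of $\mathcal Z$.

Write $\widehat I(S)\in\mathbb R^3$ for their Fourier coefficients at $S$, and let $\mathbf p=\widehat I(\emptyset)$. Every Fourier term of $\chi\mathbf 1_{Q_j}$ involves all of block $j$. Therefore
$$\widehat I(S)=2^{-k}\mathbf v,\qquad \mathbf v=(1,-21,20),\qquad\text{whenever }0<|S|<r_0.\tag{5}$$

For $\vartheta\in[0,1/10]$, let $(\psi_0,\psi_1,\psi_2)=(1,0,-\vartheta)$. Then $\Psi=\sum_l\psi_lI_l$ is a profile. Let $\mathbf F$ be the antisymmetric matrix with entries $f(\beta T(\psi_l-\psi_{l'}))$. The entries of $\mathbf v$ sum to zero and those of $\mathbf p$ sum to one, so
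$$\frac{\mathbf v^\top\mathbf F\mathbf p}{\beta Tf'(0)}\longrightarrow\sum_lv_l\psi_l=1-20\vartheta\qquad\text{as }\beta\to0.$$
For small $\beta$, the left side is positive at $\vartheta=0$ and negative at $\vartheta=1/10$. By continuity, we can fix $\vartheta$ so that it vanishes. With antisymmetry, this gives
$$\mathbf v^\top\mathbf F\mathbf p=\mathbf p^\top\mathbf F\mathbf v=\mathbf v^\top\mathbf F\mathbf v=\mathbf p^\top\mathbf F\mathbf p=0.\tag{6}$$

**The labels.** Consider finished responses with tuples $u,u'$ and answers $a,a'$. Put $z=\sigma_u$ and $z'=\sigma_{u'}$. By Lemma 4.1(b), their label has mean
$$G(z,z')=\sum_{l,l'}I_l(az)\,\mathbf F_{ll'}\,I_{l'}(a'z').$$
The Fourier coefficient of $G$ at $(S,S')$ is $\chi_S(a)\chi_{S'}(a')\,\widehat I(S)^\top\mathbf F\widehat I(S')$. By (5) and (6), it vanishes when $|S|,|S'|<r_0$. Viewing $(z,z')$ as a vector of $2k$ bits, we obtain
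$$G=\sum_{S\in\mathcal L}\widehat G(S)\chi_S,$$
where $\mathcal L$ is the family of large subsets of $[2k]$. Also, $|\widehat G(S)|\le f(1.1\beta T)$.

**The simulation.** Draw the two automaton strings from $\bar P$, and abort if either is unfinished. Their answers determine $G$. Draw $S\in\mathcal L$ uniformly, and obtain a parity sample $((u,u'),\xi)$ for $S$. Prefix the strings with $u$ and $u'$, and emit a label with mean $|\mathcal L|\,\widehat G(S)\,\xi/\eta$. This mean lies in $[-1,1]$ for all sufficiently small $\beta$.

Averaging over $S$ and $\xi$, the label has mean exactly $G(\sigma_u,\sigma_{u'})$. The simulation is thus exact apart from events of probability $N^{-\omega(1)}$. Taking $\beta\le1/(4T)$ ensures Assumption 3.1, and Lemma 4.3 completes the proof. ∎

### 4.4 Designs below the threshold

Now $u$ is the prompt, so all responses to it share the vector $z=\sigma_u$. Set
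$$s=\lceil5c/\gamma^2\rceil,\qquad \tau=\beta^{\gamma/3}\le N^{-2\gamma^2/3}.$$
Then $\beta\le\tau$, $m\beta^2\le\tau^3$ and $N^{3c}\tau^s=o(1)$. Our profile comes from a small-bias set (Naor and Naor, 1993).

**Lemma 4.4.** For large $k$, there is a profile $\Psi$ with the following property. Every polynomial of degree less than $s$ in the functions $z\mapsto\Psi(az)$, $a\in\mathcal Z$, has zero Fourier coefficient at each $S$ with $0<|S|<r_0$.

*Proof.* Draw $200k$ independent uniform sets $S_i\subseteq[k]$, and let $\Psi$ be the average of the $\chi_{S_i}$. Then $\Psi(o)=1$. By Hoeffding's inequality, $\Psi$ fails to be a profile with probability at most $2^{k+1}e^{-k}$.

The symmetric difference of any nonempty subcollection is uniform. It has fewer than $k/4$ elements with probability at most $e^{-k/8}$. There are at most $(200k+1)^s$ subcollections of fewer than $s$ sets. So for large $k$, some choice makes $\Psi$ a profile and all these symmetric differences large.

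Each $\Psi(az)$ is a linear combination of the $\chi_{S_i}(z)$. A product of fewer than $s$ of these characters is either constant or the character of a large set. ∎

The *history* of a prompt is the list $\mathcal H=((a_i,a_i',\omega_i))_{i\le j}$ of compared answers and their labels, where $j\le m$. Given the requests, these labels have probability $2^{-j}\Lambda_z(\mathcal H)$, where
$$\Lambda_z(\mathcal H)=\prod_{i\le j}\Big(1+\omega_if\big(\beta T(\Psi(a_iz)-\Psi(a_i'z))\big)\Big).$$
Let $\widehat\Lambda_S(\mathcal H)$ denote its Fourier coefficients in $z$. The *imbalance* of $\mathcal H$ is the largest absolute sum of the labels on any one ordered pair $(a,a')$.

**Lemma 4.5.** Uniformly over histories of length at most $m$ and imbalance at most $2\tau/\beta$,
$$\Lambda_z=1+O(\tau)\quad\text{for all }z,\qquad \widehat\Lambda_S=O(\tau^s)\quad\text{for }0<|S|<r_0.$$

*Proof.* For $t\in\mathbb R^{\mathcal Z}$ with $\|t\|_\infty\le\tau T$, define
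$$\Phi(t)=\sum_{i\le j}\log\Big(1+\omega_if\big((\beta/\tau)(t_{a_i}-t_{a_i'})\big)\Big).$$
Then $\Lambda_z=e^{\Phi(t)}$ at the point $t_a=\tau T\Psi(az)$. The arguments of $f$ are $O(\beta)$ throughout this cube.

Each partial derivative of $\Phi$ of order $l\in[2,s]$ is $O(m(\beta/\tau)^l)=O(1)$. Each first derivative at $0$ is $O(\beta/\tau)$ times the imbalance, and so is $O(1)$. The first derivatives are therefore $O(1)$ on the whole cube. Since $\Phi(0)=0$, we get $\Phi=O(\tau)$, which proves the first claim.

All derivatives of $e^\Phi$ up to order $s$ are then $O(1)$. By Taylor's theorem, $\Lambda_z$ is within $O(\tau^s)$ of a polynomial of degree less than $s$ in the $\Psi(az)$. Lemma 4.4 gives the second claim. ∎

*Proof of Theorem 3.6.* Call an execution *regular* if every drawn response is finished and every prompt has imbalance at most $\tau/\beta$ at all times.

**Real executions are regular.** The successive labels for a fixed prompt and pair of answers are i.i.d. with mean $O(\beta)$. A sum of at most $m$ of them has mean $O(\beta m)=o(\tau/\beta)$. By Hoeffding's inequality, it exceeds $\tau/\beta$ in absolute value with probability at most
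$$2\exp\big(-\tau^2/(8\beta^2m)\big)\le2\exp(-1/(8\tau)).$$
Only polynomially many partial sums can occur within the running time. With Lemma 4.1(c), a real execution is thus regular with probability $1-o(1)$.

**The simulation.** Let $\mathcal L$ now be the family of large subsets of $[k]$. For each new prompt, draw $S\in\mathcal L$ uniformly, obtain a parity sample $(u,\xi)$ for $S$, and show $u$ to the learner. Draw responses from $\bar P$. For this prompt, define
$$Y(\mathcal H)=\widehat\Lambda_\emptyset(\mathcal H)+\frac{|\mathcal L|}{\eta}\,\xi\,\widehat\Lambda_S(\mathcal H).$$
Answer a request on $(a,a')$ with the label $\omega$ with probability
$$\frac{Y(\mathcal H,(a,a',\omega))}{2\,Y(\mathcal H)}.$$
Abort as soon as the execution is not regular.

These are valid probabilities. Each $\Lambda_z$, and hence $Y$, equals the average of its two one-label extensions. The extended histories have imbalance at most $\tau/\beta+1\le2\tau/\beta$, so Lemma 4.5 gives $Y=1+O(\tau)>0$.

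**Accuracy.** Since $Y=1$ on the empty history, the simulated labels of a prompt have probability $2^{-j}Y(\mathcal H)$ by telescoping. Averaging over $S$ and $\xi$, given $u$ and $\sigma$, and applying Lemma 4.5,
$$\mathbb E\,Y(\mathcal H)=\widehat\Lambda_\emptyset+\sum_{S\in\mathcal L}\widehat\Lambda_S\,\chi_S(\sigma_u)=\Lambda_{\sigma_u}(\mathcal H)\big(1+O(\tau^s)\big).$$

The probability of a complete execution is a product of one such factor per prompt, times factors for the prompts, the responses and the learner's choices. The latter factors are the same in the real and simulated executions, whatever the order of requests. The pairs $(S,\xi)$ are conditionally independent across prompts, so the averaging can be done factor by factor.

Every regular execution therefore has simulated probability at least $(1-O(\tau^s))^{N^{3c}}=1-o(1)$ times its real probability. The two views are within $o(1)$ in total variation, and Lemma 4.3 completes the proof. ∎

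### 4.5 Learning at the threshold

The weights of Section 3.2 are nearly unbiased estimates of the exponentiated log-ratio difference.

**Lemma 4.6.** Under the conditions of Theorem 3.7, fix $(x,y,y')$ and let $\Delta=\Delta_{\pi^\star}(x,y,y')$. Then $W\ge0$, and
$$(1-e^{-m/16})\,e^\Delta\le\mathbb EW\le e^\Delta,\qquad \mathbb EW^2\le4e^{2\Delta}.$$

*Proof.* For the linear link, $W=\prod_i(1+\omega_i\nu/m)\ge0$ and $\mathbb E\omega_i=\Delta/\nu$. The Poisson generating function gives $\mathbb EW=e^\Delta$ and $\mathbb EW^2=\exp(2\Delta+\nu^2/m)$. The logistic link is treated in Appendix B. ∎

*Proof of Theorem 3.7.* The function $L(\theta)=\mathbb E[-W\log\pi_\theta(y|x)]$ is convex. By Lemma 4.6 and $|\Delta|\le2\mathfrak R$, its stochastic gradients have second moment at most $G^2$, where $G=4He^{2\mathfrak R}$.

With step size $B/(G\sqrt n)$, the average iterate of projected stochastic gradient descent has expected suboptimality at most $BG/\sqrt n$ (Nemirovski et al., 2009). Writing $\pi^\star=\pi_{\theta^\star}$, we thus have
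$$\mathbb E\,L(\widehat\theta)-L(\theta^\star)\le4HBe^{2\mathfrak R}/\sqrt n.$$

Let $Z(x)=\mathbb E_{y'\sim\pi_{\rm ref}}e^{-R_{\pi^\star}(x,y')}$. Since $\mathbb E_{\pi_{\rm ref}}e^{R_{\pi^\star}}=1$, Jensen's inequality gives $Z(x)\ge1$. Hence, for every $\theta$,
$$\mathbb E\Big[e^{\Delta}\log\frac{\pi^\star(y|x)}{\pi_\theta(y|x)}\Big]=\mathbb E_x\Big[Z(x)\,\mathrm{KL}\big(\pi^\star(\cdot|x)\|\pi_\theta(\cdot|x)\big)\Big]\ge\mathrm{KL}(\pi^\star\|\pi_\theta).$$
Replacing $e^\Delta$ by $W$ turns the left side into $L(\theta)-L(\theta^\star)$. Since $|\log(\pi^\star/\pi_\theta)|\le4HB$, Lemma 4.6 shows that this changes its value by at most $4HBe^{2\mathfrak R}e^{-m/16}$. Taking $\theta=\widehat\theta$ proves the theorem. ∎

## 5 Discussion

Curvature, coverage and bounded log-ratios guarantee that a minimizer of an offline preference loss is a good policy. They do not guarantee that any good policy can be computed, even in a model where supervised fine-tuning is convex. In this regime, tractability depends on how the labels are allocated. Concentrating about $\beta^{-2}$ of them on a pair measures its reward difference to accuracy of order $\beta$, which is the scale at which the target policy responds to rewards. Polynomially fewer labels per prompt do not suffice.

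Our lower bounds are conditional and worst-case. Their constants, including $\mathfrak R$, are large and grow with the exponent $c$ being excluded, so they do not predict the behavior of a particular training run. They concern responses that the reference policy can plausibly generate, and leave room for methods that deliberately visit very rare prefixes. Two questions remain open: the best polynomial exponent achievable with single labels at a given $\mathfrak R$, and the exact running time for budgets between $\beta^{-2+\gamma}$ and $\beta^{-2}$.

## A Proof of Proposition 3.3

Fix $x$ and let $U(y)=\log(\pi^\star(y|x)/\pi(y|x))$. Then $|U|\le2\mathfrak R$ and $\mathbb E_{\pi^\star}e^{-U}=1$. Using $e^t\le1+t+e^{4\mathfrak R}t^2/2$ for $t\le4\mathfrak R$, we get
$$\mathbb E_{\pi^\star}U=\log\mathbb E_{\pi^\star}\exp\big(\mathbb E_{\pi^\star}U-U\big)\le\frac{e^{4\mathfrak R}}2\mathrm{Var}_{\pi^\star}(U)\le\frac{e^{5\mathfrak R}}2\mathrm{Var}_{\pi_{\rm ref}}(U).$$
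Moreover, $\Delta_{\pi^\star}-\Delta_\pi=U(y)-U(y')$, so $e(\pi)\ge2c_f^2\beta^2\,\mathbb E_x\mathrm{Var}_{\pi_{\rm ref}}(U)$. Combining the two bounds proves the claim. ∎

## B Weights for the logistic link

Let $p=1/(1+e^{-\beta\Delta})$. Since $|\beta\Delta|\le1$, we have $p\in[1/4,3/4]$. The counts $K$ and $J$ are independent Poisson variables with means $m_+=mp$ and $m_-=m(1-p)$. These satisfy
$$m_\pm\ge m/4\ge256\nu^2,\qquad (m_+/m_-)^\nu=e^\Delta.$$
Also, $\nu\ge1$ and $W\ge0$.

**The mean.** For $\alpha>0$, the distribution function of a $\mathrm{Gamma}(\alpha,1)$ variable has the series
$$P(\alpha,t)=e^{-t}\sum_{i\ge0}\frac{t^{i+\alpha}}{\Gamma(i+\alpha+1)}.$$
A Chernoff bound gives $1-P(\alpha,t)\le2^\alpha e^{-t/2}$. Let $\alpha=\lfloor\nu\rfloor+1-\nu\in(0,1]$. Summing each factor of $W$ against its Poisson probabilities yields
$$\mathbb EW=m_+^{\nu}P(\alpha,m_+)\cdot m_-^{-\nu}P(\nu,m_-)=e^\Delta\,P(\alpha,m_+)\,P(\nu,m_-).$$
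The product of the two probabilities is at most $1$ and at least $1-2^{\nu+1}e^{-m/8}\ge1-e^{-m/16}$.

**The second moment.** Convexity of $\log\Gamma$ and $\nu\ge1$ give $W\le(K/(J+1))^\nu$. Using $t\le e^{t-1}$ and the Poisson moment generating function,
$$\mathbb E\,(K/m_+)^{2\nu}\le\mathbb E\,e^{2\nu(K/m_+-1)}\le e^{4\nu^2/m_+}\le e^{1/64}.$$

On the event $J\ge m_-/2$, the inequality $\log(1-t)\ge-2t$ for $t\in[0,1/2]$ gives
$$\Big(\frac{m_-}{J+1}\Big)^{2\nu}\le1+e^{4\nu(1-J/m_-)}.$$
The right side has mean at most $1+e^{8\nu^2/m_-}\le1+e^{1/32}$.

The complementary event has probability at most $e^{-m_-/8}$. This is at most $m_-^{-2\nu}$, because $2\nu\log m_-\le2\nu\sqrt{m_-}\le m_-/8$. So that event contributes at most $1$ to $\mathbb E(m_-/(J+1))^{2\nu}$.

By independence,
$$\mathbb EW^2\le e^{2\Delta}\,e^{1/64}\,(2+e^{1/32})\le4e^{2\Delta}.$$
This completes the proof of Lemma 4.6. ∎
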